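# The Cost of an Unknown Horizon in Adoption of New Technologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bose (2025) derive optimal prices and rebates for a logit model of product diffusion with a known selling horizon. We determine how much of the optimal payoff can be secured when the horizon is unknown. First, we study a monopolist that launches a product knowing only that the horizon is at most $T\ge2$. In the worst case over the innovation coefficient and the unit cost, the best competitive ratio is $(1+o(1))\max\{\Lambda(q,T),\ln\ln T\}$ as $q+T\to\infty$. Here $q$ measures peer effects, and $\Lambda$ is an explicit function of order $(1+q)^{-1/T}e^{q(1-1/T)/2}$. Randomized prices obey the same formula. For fixed $T$, it persists even if the horizon is known to be $T-1$ or $T$. Second, we study a policymaker who offers a flat rebate, puts weight $\beta\le1/2$ on spending, and knows nothing about the firm's horizon. The best deterministic rebate has worst-case ratio $(1+o(1))e^{q/2}$ as $q\to\infty$ with $\beta$ fixed. A lottery over rebates attains $q/2+\ln(1/\beta)+45$, which is optimal to leading order.

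## 1 Introduction

Pricing along the diffusion curve of Bass (1969) has been studied since Robinson and Lakhani (1975) and Kalish (1983), and adoption subsidies since Kalish and Lilien (1983). Recent work treats logit choice (Li 2020, Cosguner and Seetharaman 2022), unknown demand parameters (Agrawal et al. 2021), price bands (Bouhmady et al. 2026), and subsidy games (Sadana and Zaccour 2024). These studies take a planning horizon or a discount rate as given.

Wang and Bose (2025) propose a discrete-time model in which the adoption hazard is a logistic function of the price and the installed base. They establish structural properties of the monopolist's optimal prices and study a rebate game between a policymaker and the firm. Their optimal prices and rebates depend on the horizon. They point out that a firm seldom knows this quantity, and they suggest discounting as an alternative. We ask how far the need to know the horizon can be removed, and we answer with asymptotically matching lower and upper bounds.

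The closest work on this question is by Balseiro et al. (2023). They allocate resources to i.i.d. requests when the horizon lies in a window $[T_0,T]$, and show that the best asymptotic competitive ratio is $1+\ln(T/T_0)$ up to lower-order logarithmic factors. Penumatsa and Udwani (2026) study sequential pricing with a random deadline. In the model of Balseiro et al., rewards do not depend on past actions. With peer effects they do, and a firm may have to sell at a loss to build a market. We show that no guarantee in terms of the window alone is then possible.

In Section 2, we recall the model and express profit through sales. In Section 3, we find the worst-case competitive ratio of the firm, uniformly in the strength of peer effects and the length of the horizon. We then obtain finer results for a fixed market. In Section 4, we turn to the policymaker, for whom randomization gives an exponential gain.

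We borrow several ideas. Using sales as decision variables is standard for logit demand (Dong et al. 2009). Our price paths sell just enough to keep pace with the benchmark, as in the one-way trading rules of El-Yaniv et al. (2001). Our lower bounds average over horizons, following Yao (1977). Lotteries with density proportional to the reciprocal of the price, and the regret constant $1/e$, appear in Bergemann and Schlag (2008). The long-horizon limit in our rebate analysis is the mean-field choice model of Brock and Durlauf (2001), whose static monopoly problem was studied by Nadal et al. (2003).

Our contributions, all for a launch from zero adoption with nonnegative parameters, are the following.

- We give the firm's worst-case competitive ratio, with its leading constant, as $q+T\to\infty$. For fixed $T$, an uncertainty of one period can cost a factor exponential in $q$ (Theorem 1).
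- For each fixed market, as $T\to\infty$, we give the ratio over any window $[T_0,T]$ up to an additive $o(1)$, and the minimax regret over $[1,T]$ up to an additive constant (Theorem 2).
- For flat rebates with $\beta\le1/2$ and an unrestricted horizon, we give the worst-case ratios of deterministic and randomized rebates to leading order (Theorem 3).

## 2 The Product Adoption Model

Let $F_t$ be the fraction of adopters after period $t=1,2,\ldots$, with $F_0=0$. At a price $\pi_t\ge0$, the dynamics of Wang and Bose (2025), with unit price sensitivity, read

$$F_t=F_{t-1}+(1-F_{t-1})\frac{B_t}{1+B_t},\qquad B_t=e^{p+qF_{t-1}-\pi_t}.\tag{1}$$

The innovation coefficient $p$, the imitation coefficient $q$, and the unit cost $C$ are nonnegative and known. We call $(p,q,C)$ a *market*. An initial base $F_0\in(0,1)$ reduces to our setting by rescaling the remaining population, which replaces $(p,q)$ by $(p+qF_0,\,q(1-F_0))$.

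### 2.1 Profit in Terms of Sales

Write $s_t=F_t-F_{t-1}$, $x_t=1-F_t$, $a=p-C$, and $\lambda=e^{a-1}$. Then $B_t=s_t/x_t$, and the margin in period $t$ is

$$\pi_t-C=a+qF_{t-1}+\ln(x_t/s_t).\tag{2}$$

A *path* is a sequence of sales $s_t\ge0$ with all $F_t<1$. We allow $s_t=0$, which earns nothing. It is a limit of high prices and changes none of the infima below. A path is *admissible* if its prices are nonnegative. This holds in any period in which $s_t\le x_t$ or the margin is nonnegative.

With $S=F_n$, the profit through period $n$ is

$$P_n=\sum_{t\le n}s_t(\pi_t-C)=aS+\frac q2\Big(S^2-\sum_{t\le n}s_t^2\Big)+\sum_{t\le n}s_t\ln\frac{x_t}{s_t}.\tag{3}$$

Let $V_n>0$ be the maximum of $P_n$ over admissible paths. This is the optimal profit of Wang and Bose for a known horizon $n$. Put $q_n=q(1-1/n)$ and $h(S)=-S\ln S-(1-S)\ln(1-S)$.

**Proposition 1.** *Every path, admissible or not, satisfies*

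$$P_n\le S\ln(n\lambda)+\tfrac12q_nS^2+h(S).\tag{4}$$

*Furthermore,*

$$\tfrac n{n+1}\ln(n\lambda)\le V_n\le\ln(1+n\lambda)+q/2.\tag{5}$$

*Proof.* In (3), use $\sum s_t^2\ge S^2/n$, $-\sum s_t\ln s_t\le S\ln(n/S)$, and

$$\sum s_t\ln x_t\le\int_0^S\ln(1-u)\,du=-S-(1-S)\ln(1-S).$$

This gives (4). The upper bound in (5) follows from $\max_S\{Sz+h(S)\}=\ln(1+e^z)$. The path $s_t=1/(n+1)$, $t\le n$, is admissible and earns at least $(na+\ln n!)/(n+1)$. Since $\ln n!\ge n\ln n-n$, the lower bound follows. ∎

### 2.2 Measuring the Cost of an Unknown Horizon

Suppose the firm knows only that the horizon $n$ lies in a finite set $\mathcal T$. The dynamics are deterministic, and the firm learns nothing about $n$ except that the market is still open. Hence every policy, with or without feedback, amounts to one path.

The *competitive ratio* $\rho(\mathcal T)$ is the infimum of the numbers $\rho>0$ for which some admissible path has $\rho P_n\ge V_n$ for all $n\in\mathcal T$. The *minimax regret* $\mathrm{Reg}(\mathcal T)$ is the infimum over admissible paths of $\max_{n\in\mathcal T}(V_n-P_n)$. Allowing random paths, and replacing $P_n$ by its expectation, defines $\tilde\rho\le\rho$ and $\widetilde{\mathrm{Reg}}\le\mathrm{Reg}$. We write $[T_0,T]$ for $\{T_0,\ldots,T\}$.

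Let $\mu_n\ge0$ be weights on $\mathcal T$, not all zero, and suppose that $\sum\mu_nP_n\le M$ for every path, where $M>0$. Taking expectations gives

$$\tilde\rho(\mathcal T)\ge\frac{\sum\mu_nV_n}{M},\qquad \widetilde{\mathrm{Reg}}(\mathcal T)\ge\frac{\sum\mu_nV_n-M}{\sum\mu_n}.\tag{6}$$

## 3 The Pricing Problem with an Unknown Horizon

The firm faces two risks. The market may close before an investment in peer effects has paid off. It may also stay open long after most customers have bought cheaply. We develop one tool for each.

### 3.1 Towards Bounding the Competitive Ratio

For a path with $S=F_n>0$, put $w_t=s_t/S$ and define $J_n=q_n/2-E_n$, where

$$E_n=\frac{q_n}2(1-S)+\frac{qS}2\sum_{t\le n}\Big(w_t-\frac1n\Big)^2+\sum_{t\le n}w_t\ln(nw_t)+\sum_{t\le n}w_t\ln\frac1{x_t}.\tag{7}$$

All four terms are nonnegative, and none depends on $p$ or $C$. Rearranging (3) and using $1+\ln y\le y$, we obtain

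$$P_n=S\big(1+\ln(n\lambda/S)+J_n\big)\le n\lambda e^{J_n}.\tag{8}$$

In a small market without peer effects, the optimal profit is about $n\lambda$. Thus $e^{J_n}$ bounds the factor by which peer effects can raise it. For $T\ge2$, define

$$\Lambda(q,T)=\frac1T\left(\frac{2\,T!}{e\,(1+q)(T-1)}\right)^{1/T}e^{q(1-1/T)/2}.\tag{9}$$

The next result shows that $\Lambda$ is asymptotically the largest such factor. Its proof is in Appendix A.

**Proposition 2.** *As $q\to\infty$, the following hold uniformly in $T\ge2$.*

*(a) Every path satisfies $J_n\le\ln\Lambda(q,T)+o(1)$ for all $n\le T$ with $F_n>0$.*

*(b) The path with $s_1=\cdots=s_T$ and $x_T=2/(q(T-1))$ is admissible and has $J_T\ge\ln\Lambda(q,T)$.*

For the second risk, we use the following weights in (6).

**Proposition 3.** *Let $0<y_1=\cdots=y_{T_0}\le y_{T_0+1}\le\cdots\le y_T$. Put $\mu_n=1/y_n-1/y_{n+1}$ for $T_0\le n<T$, and $\mu_T=1/y_T$. Then $\sum\mu_n=1/y_{T_0}$, and every path satisfies*

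$$\sum_{n=T_0}^T\mu_nP_n\le1+\lambda e^q\sum_{t=1}^T\frac{e^{-y_t}}{y_t}.$$

*Furthermore,*

$$\sum_{n=T_0}^T\mu_n\ln n=\frac{\ln T_0}{y_{T_0}}+\sum_{t=T_0+1}^T\frac{\ln t-\ln(t-1)}{y_t}.$$

*Proof.* By (2), the profit in period $t$ is at most $s_t(a+q-\ln s_t)\le y_ts_t+\lambda e^{q-y_t}$. It enters $\sum\mu_nP_n$ with weight $1/y_t$, and $\sum s_t\le1$. This gives the inequality. The identities follow from summation by parts. ∎

### 3.2 The Worst-Case Competitive Ratio

Our main result combines the two risks. The proof is in Appendix B.

**Theorem 1.** *As $q+T\to\infty$ with $q\ge0$ and $T\ge2$, both $\sup_{p,C\ge0}\rho([1,T])$ and $\sup_{p,C\ge0}\tilde\rho([1,T])$ equal*

$$(1+o(1))\max\{\Lambda(q,T),\ \ln\ln T\}.$$

*For fixed $T\ge2$ and $q\to\infty$, the same holds with $[1,T]$ replaced by $\{T-1,T\}$.*

For example, $\Lambda(q,2)=e^{q/4}/\sqrt{e(1+q)}$, and $\Lambda(q,T)\to e^{q/2-1}$ as $T\to\infty$. The two risks combine through a maximum because a vanishing share of the customers suffices to cover the first one. The path that attains the bound never sells below cost. Thus, in the worst case, neither introductory losses nor randomization improve the guarantee to leading order.

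The markets behind the bound $\Lambda$ are those in which a full launch is barely profitable. The loss is not confined to such markets, as the next example shows. There $V_2$ is of order $q$, and so is the regret.

**Proposition 4.** *If $C=p+q/9$, then $\widetilde{\mathrm{Reg}}(\{1,2\})\ge q/60-2$.*

*Proof.* We may assume $q\ge120$. By (3), $P_1\le1-qs_1/9$ and $P_2\le1+q\big(s_1s_2-(s_1+s_2)/9\big)$. Also, $9s_1s_2\le(4s_1+s_2)(s_1+s_2)\le4s_1+s_2$. Hence $\frac34P_1+\frac14P_2\le1$. The path $s_1=s_2=2/5$ is admissible and shows that $V_2\ge16q/225-1$. Now apply (6). ∎

### 3.3 Long Horizons in a Fixed Market

When the market is held fixed, we can locate the ratio to within an additive $o(1)$. The proof is in Appendix C.

**Theorem 2.** *Fix $p,q,C\ge0$ and let $T\to\infty$.*

*(a) Uniformly in $1\le T_0\le T$, with $\ell=\ln(T_0\ln\ln T)$, both $\rho([T_0,T])$ and $\tilde\rho([T_0,T])$ equal*

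$$\frac{\ln T_0}{\ell}+\ln\frac{\ln T}{\ell}+o(1).$$

*(b) Both $\mathrm{Reg}([1,T])$ and $\widetilde{\mathrm{Reg}}([1,T])$ equal $\frac1e\ln T-(1-\frac1e)\ln\ln T+O(1)$.*

With $T_0=1$, the ratio is $\ln\ln T-\ln\ln\ln\ln T+o(1)$, and the market affects only the error term. In particular, no market admits a policy that earns a fixed positive fraction of $V_n$ for every $n$. On the other hand, a rough forecast suffices for a constant ratio: for fixed $\theta\in(0,1]$, the window $[\lceil T^\theta\rceil,T]$ gives $1+\ln(1/\theta)+o(1)$.

Discounting does not achieve these guarantees. When $q=0$, the discounted infinite-horizon problem is homogeneous in $1-F$, so its optimal price is constant. A constant margin $m>0$ gives $P_1\le me^{a-m}$ and $P_T\le m$. Considering $m\ge\ln\ln T$ and $m<\ln\ln T$ in turn shows that its ratio on $[1,T]$ is at least of order $\ln T/\ln\ln T$, whatever the discount factor.

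## 4 Rebate Design via a Stackelberg Game with an Unknown Horizon

In the game of Wang and Bose, a policymaker announces a flat rebate $r\ge0$. The firm then prices optimally with $p$ replaced by $p+r$. Let $S_n(r)$ be the resulting final adoption when the firm's horizon is $n$. Ties may be broken by any measurable rule. The policymaker's payoff is

$$U_n(r)=S_n(r)(1-\beta r).$$

Suppose now that the firm knows $n$ and the policymaker does not. Let $\gamma$ be the infimum of the numbers $g>0$ for which some rebate $r$ satisfies

$$g\,U_n(r)\ge\sup_{r'\ge0}U_n(r')\qquad\text{for all }n\ge1.$$

Define $\tilde\gamma$ in the same way for a lottery over rebates, using the expected payoff. The lottery is drawn and announced before the firm sets its prices. Write $\Gamma=\sup_{p,C\ge0}\gamma$ and $\tilde\Gamma=\sup_{p,C\ge0}\tilde\gamma$.

**Theorem 3.** *Let $0<\beta\le1/2$ and $\Delta=q/2+\ln(1/\beta)$.*

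*(a) For fixed $\beta$, $\Gamma=(1+o(1))e^{q/2}$ as $q\to\infty$. The rebate $r=1/\beta-1$ attains this bound.*

*(b) For every $q\ge0$, $\Delta-\ln\Delta-12\le\tilde\Gamma\le\Delta+45$. A lottery that depends only on $q$ and $\beta$ attains the upper bound.*

The proof is in Appendix D. With strong peer effects and a long horizon, the firm launches at scale once the rebate crosses a threshold that depends on $n$. Any single rebate can fall just short of that threshold, and adoption then drops by a factor of about $e^{q/2}$. A lottery spreads the rebate across the possible thresholds.

Randomization helps the policymaker because a failed rebate still has a nonnegative payoff. It does not help the firm in Theorem 1 because an interrupted launch loses an amount of order $q$.

## 5 Conclusions

We quantified the value of knowing the horizon in the logit diffusion model of Wang and Bose (2025). In the worst case, it is exponential in the peer effect for a firm, even one that randomizes. It is also exponential for a policymaker who uses a deterministic flat rebate, but a lottery makes it linear.

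Our rebate bounds concern flat rebates, and the lower bounds use arbitrarily long horizons. We leave open the policymaker's ratio on a bounded window of horizons, and the gain from menus of rebates that induce the firm to reveal its horizon.

## A Appendix: Proof of Proposition 2

For $n\ge2$, (9) gives

$$c_n:=\frac{q_n}2-\ln\Lambda(q,n)=\frac{\ln(1+q)}n+g_n,\qquad g_n=\frac1n\ln\frac{n^n}{n!}+\frac1n\ln\frac{e(n-1)}2.\tag{10}$$

Here $0\le g_n\le2$ and $g_n\to1$. To prove a statement uniformly in $n$ as $q\to\infty$, it suffices to consider sequences along which $n$ is fixed or $n\to\infty$.

**• Proving $E_n\ge c_n-o(1)$, uniformly over $n\ge2$ and over paths.**

We may assume $E_n\le c_n=O(\ln q)$. Since $q_n\ge q/2$, the first two terms of (7) give

$$1-S=O(\ln q/q),\qquad \max_t|w_t-1/n|=O\big(\sqrt{\ln q/q}\big).\tag{11}$$

Minimizing over $x_n=1-S$ and then using (11), we get

$$\frac{q_n}2x_n+w_n\ln\frac1{x_n}\ge w_n\ln\frac{eq_n}{2w_n}=\frac{\ln(1+q)}n+w_n\ln\frac{e(1-1/n)}{2w_n}+o(1).$$

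It remains to show that

$$w_n\ln\frac{e(1-1/n)}{2w_n}+\sum_{t<n}w_t\ln\frac1{x_t}\ge g_n-o(1).$$

If $n$ is fixed, then $w_t\to1/n$ and $x_t\to1-t/n$, so the left side tends to $g_n$. If $n\to\infty$, then $w_n\to0$ and $F_{n-1}\to1$. The first term tends to zero, and the sum is at least $-\int_0^{F_{n-1}}\ln(1-u)\,du\to1$. This proves the claim.

**• Proving (a).**

For $n=1$, we have $J_1\le0$, while $\Lambda(q,T)\to\infty$ uniformly in $T$. For $2\le n<T$,

$$\ln\Lambda(q,T)-\ln\Lambda(q,n)=\Big(\frac q2-\ln(1+q)\Big)\Big(\frac1n-\frac1T\Big)+g_n-g_T.$$

This tends to infinity if $n$ is fixed, and is at least $-o(1)$ if $n\to\infty$. Combining with the previous step gives (a).

**• Proving (b).**

Let $q\ge4$. On this path, $w_t=1/T$, $q_Tx_T/2=1/T$, and $x_t\ge1-t/T$. Hence

$$E_T\le\frac1T+\frac1T\ln\frac{q(T-1)}2+\frac1T\ln\frac{T^T}{T!}\le c_T.$$

For $t<T$, we have $s_t=s_{t+1}\le x_t$. The last price is at least $qF_{T-1}+\ln(x_T/s_T)\ge q/4+\ln(2/q)>0$. Thus the path is admissible. ∎

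## B Appendix: Proof of Theorem 1

Write $\Lambda=\Lambda(q,T)$. By (10), $e^{q/4-2}/\sqrt{1+q}\le\Lambda\le e^{q/2}$.

**• Proving the upper bound.**

Let $\bar\Lambda$ be the supremum of $e^{J_n}$ over paths and $n\le T$. By (8), $V_n\le\bar\Lambda n\lambda$ for $n\le T$. Put

$$\kappa=2+q/2,\qquad \rho_0=\max\{\bar\Lambda,\ 2+\ln(1+\ln T),\ \kappa\},\qquad \rho=\rho_0+\kappa.$$

Let $\delta=\kappa/\rho\le1/2$ and $t_1=\lceil1/\lambda\rceil$. For $t\le T$, sell

$$s_t=\begin{cases}\min\{(1-\delta)\lambda,\ \delta-F_{t-1}\},& t\le t_1,\\[4pt] \dfrac1{\rho\,(t-1)\ln(e\lambda(t-1))},& t>t_1.\end{cases}$$

For $t\le t_1$, we have $x_t\ge1-\delta$ and $s_t\le(1-\delta)\min\{\lambda,1\}$. By (2), the margin is at least $A:=\max\{1,a\}$. Hence, for $n\le t_1$,

$$\rho P_n\ge\min\{\rho_0n\lambda,\ \kappa A\}.$$

Also,

$$\ln(1+t_1\lambda)+q/2\le\ln(2+\lambda)+q/2\le\kappa A.\tag{12}$$

Together with (5) and $V_n\le\rho_0n\lambda$, this gives $\rho P_n\ge V_n$ for $n\le t_1$.

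Now suppose $t_1<T$. Since $(1-\delta)\lambda t_1\ge\delta$, we have $F_{t_1}=\delta$ and $\rho P_{t_1}\ge\kappa A$. The later sales total at most

$$\frac1\rho\left(1+\ln\frac{\ln(e\lambda T)}{\ln(e\lambda t_1)}\right)\le\frac{1+\ln(1+\ln T)}\rho\le\frac{\rho_0-1}\rho.$$

Thus $x_T\ge1/\rho$. For $t>t_1$, the margin is therefore at least $a+\ln(t-1)=\ln(e\lambda(t-1))\ge1$, and the period earns at least $1/(\rho(t-1))$. By (5) and (12), for $t_1<n\le T$,

$$\rho P_n\ge\kappa A+\ln(n/t_1)\ge V_n.$$

All margins are positive, so the path is admissible. We conclude that $\rho([1,T])\le\rho_0+\kappa$ in every market.

If $q\to\infty$, then $\bar\Lambda\le(1+o(1))\Lambda$ by Proposition 2, and $\kappa=o(\Lambda)$. If $q$ stays bounded, then $T\to\infty$ and $\bar\Lambda\le e^{q/2}=O(1)$. In both cases $\rho_0+\kappa\le(1+o(1))\max\{\Lambda,\ln\ln T\}$.

**• Proving the lower bound $(1-o(1))\Lambda$ as $q\to\infty$, uniformly in $T$.**

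Take any $p\ge0$, and choose $C$ so that $T\lambda=1/\Lambda$. This is possible because $a=1-\ln(T\Lambda)<0$ for large $q$. By (8) and Proposition 2,

$$V_T\ge1-o(1),\qquad P_n\le2\quad\text{for all paths and all }n\le T.$$

By (4) and (10), every path also satisfies

$$P_t\le-\frac{q_T}2F_t(1-F_t)+c_T+\ln2,\qquad t\le T.\tag{13}$$

Fix a path and an $n\le T$ with $P_n>0$. Replace its sales after period $n$ by zero, and let $S=F_n$, $w$, $E_T$, and $J_T$ refer to this truncated $T$-period path. Then (8) reads

$$0<P_n=S(1-\ln S+c_T-E_T)\le e^{J_T}/\Lambda.$$

If $S\le1/2$, then $q/8\le E_T\le1-\ln S+c_T$. Thus $S\le e^{-q/8+O(\ln q)}$ and $J_T\le qS/2=o(1)$. It follows that $P_n\le(1+o(1))/\Lambda$.

Call a path a *launch* if $P_n>0$ and $F_n>1/2$ for some $n\le T$. We have shown that every other path has

$$\max_{n\le T}P_n\le(1+o(1))/\Lambda.\tag{14}$$

We next show that a launch is deep in loss for many periods. For the $n$ in its definition, the truncated path has $E_T\le c_T+2$. As in (11), this gives $F_n\to1$ and $\max_t|w_t-1/T|\to0$. It also gives

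$$D:=\sum_{t\le T}w_t\ln(Tw_t)\le4+\frac{\ln(1+q)}T.$$

For large $q$, we thus have $F_n>0.9$ and $s_t\le0.6$ for all $t\le n$. So the interval $I=\{t\le n:0.1\le F_t\le0.9\}$ is nonempty. The set $I'=I\cup\{\max I+1\}$ carries $w$-mass at least $0.8$. Applying the log-sum inequality to $I'$ and its complement yields

$$D\ge0.8\ln\big(T/|I'|\big)-\ln2.$$

If $T\ge\ln q$, then $D=O(1)$, and $|I|\ge|I'|/2$ is at least a constant multiple of $T$. If $T<\ln q$, then $|I|\ge1>T/\ln q$. In either case $|I|\ge c\,T/\ln q$ for an absolute constant $c>0$. By (13), $P_t\le-q/50$ for all $t\in I$ once $q$ is large.

Give weight $q^{-1/2}/T$ to each $n\le T$, and an additional weight $1$ to $n=T$. For a launch,

$$\sum\mu_nP_n\le2(1+q^{-1/2})-\frac{c\sqrt q}{50\ln q}<0.$$

For any other path, the sum is at most $(1+o(1))/\Lambda$ by (14). Since $\sum\mu_nV_n\ge V_T\ge1-o(1)$, (6) gives $\tilde\rho([1,T])\ge(1-o(1))\Lambda$.

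**• Proving the same bound for $\{T-1,T\}$ with $T$ fixed.**

Use the same market, with $\mu_T=1$ and $\mu_{T-1}=q^{-1/2}$. For a launch, $w_T\to1/T$ forces $n=T$, and then $F_{T-1}\to1-1/T$. By (13), $P_{T-1}\le-c'q$ for some $c'>0$ depending only on $T$. So the weighted sum is again negative for launches, and (14) covers all other paths. The matching upper bound follows from $\rho(\{T-1,T\})\le\rho([1,T])$.

**• Proving the lower bound $(1-o(1))\ln\ln T$ when $\Lambda\le\ln\ln T$.**

Put $k=\ln\ln T$. In this case $T\to\infty$ and $q=O(\ln k)$. Take $p=1$ and $C=0$, so that $\lambda=1$ and $V_n\ge\ln n-1$. Apply Proposition 3 with $T_0=1$ and $y_t=\ln t+\zeta$, where $\zeta=q+2\ln k$. Then

$$\sum\mu_nP_n\le1+\frac1{k^2}\sum_{t\le T}\frac1{t(\ln t+\zeta)}=1+o(1),$$

$$\sum\mu_nV_n\ge\int_0^{\ln T}\frac{du}{u+\zeta+1}-\frac1\zeta=(1-o(1))k.$$

Now apply (6).

Finally, along any sequence with $q+T\to\infty$ and $\Lambda>\ln\ln T$, we have $q\to\infty$. So the two lower bounds cover all cases. ∎

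## C Appendix: Proof of Theorem 2

By (5), there is a constant $K$, depending on the market, with $|V_n-\ln n|\le K$ for all $n$. For part (a), put

$$k=\ln\ln T,\qquad z_t=\ln(k\max\{t,T_0\}),\qquad \rho_0=\frac{\ln T_0}\ell+\ln\frac{z_T}\ell.$$

Then $z_{T_0}=\ell\ge\ln k\to\infty$ and $\rho_0=O(k)$. Moreover, $\rho_0$ differs from the expression in the theorem by $o(1)$.

**• Proving the lower bound in (a).**

Apply Proposition 3 with $y_t=z_t+\ln z_t$. We have

$$\sum_{t\le T}\frac{e^{-y_t}}{y_t}\le\frac1k\Big(\frac1{\ell^2}+\int_\ell^\infty\frac{dz}{z^2}\Big)\le\frac2{k\ell},$$

$$\sum\mu_nV_n\ge\frac{\ln T_0-K}{\ell+\ln\ell}+\int_\ell^{z_T}\frac{dz}{z+1+\ln(z+1)}\ge\rho_0-O\Big(\frac{\ln\ell}\ell\Big).$$

Since $\rho_0=O(k)$, (6) gives $\tilde\rho\ge\rho_0-o(1)$.

**• Proving the upper bound in (a).**

Fix $\varepsilon\in(0,1)$ and let $\rho=\rho_0+3\varepsilon$. Sell

$$s_t=\frac{\varepsilon+(\ln T_0)/\ell}{\rho T_0}\quad(t\le T_0),\qquad s_t=\frac1{\rho(t-1)z_{t-1}}\quad(t>T_0).$$

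Take $T$ large enough that $1/\ell\le\varepsilon$. Comparing the sum of the sales with an integral gives

$$\rho x_t\ge\varepsilon+\ln(z_T/z_t),\qquad T_0\le t\le T.$$

Hence $\rho x_t\ge\varepsilon$ always, and $\rho x_t\ge k/2$ when $z_t\le k^2$. In particular, $\rho x_tz_t/k\ge\min\{\ell/2,\varepsilon k\}\to\infty$.

For $t>T_0$, we have $z_{t-1}\ge z_t/2$. By (2), for large $T$ the margin is at least

$$a+\ln\big((t-1)\rho x_tz_{t-1}\big)\ge\ln((t-1)k)=z_{t-1}.$$

So period $t$ earns at least $1/(\rho(t-1))$.

For $t\le T_0$, the margin is at least $a+\ln(T_0\rho x_{T_0}/2)$. This is at least $\ell-O(1)$ if $\ell\le k^2$, and at least $\ell-\ln\ell-O(1)$ otherwise. Therefore

$$\rho P_{T_0}\ge(1-o(1))(\ln T_0+\varepsilon\ell)\ge\ln T_0+K.$$

All margins are positive, and $\rho P_n\ge\ln n+K\ge V_n$ for $T_0\le n\le T$. Since $\varepsilon$ is arbitrary, (a) follows.

**• Proving (b).**

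Let $L=\ln T$, $T_0=\lceil T^{1/e}L^{1/e-1}\rceil$, and $y_t=\ln(L\max\{t,T_0\})$. The claim is that the regret equals $\ln T_0+O(1)$. Note that $y_{T_0}\ge L/e$ and

$$1-O(1/L)\le\ln(y_T/y_{T_0})\le1.$$

Proposition 3 gives $\sum\mu_nP_n\le1+O(1/L)$ and

$$\sum\mu_nV_n\ge\frac{\ln T_0-K}{y_{T_0}}+\ln\frac{y_T+1}{y_{T_0}+1}\ge\frac{\ln T_0}{y_{T_0}}+1-O(1/L).$$

By (6), $\widetilde{\mathrm{Reg}}([1,T])\ge\ln T_0-O(1)$.

For the upper bound, sell nothing through period $T_0$, and then sell $s_t=(1-1/y_{T_0})/(ty_t)$. The total is at most $1-1/y_{T_0}$. Hence $x_t\ge1/y_{T_0}\ge s_t$, and the path is admissible. The margin is at least $y_t+a-1+\ln x_t$. Since $x_t\ge x_{t-1}/2$,

$$\sum s_t\ln x_t\ge\int_0^1\ln(1-u)\,du-\ln2=-1-\ln2.$$

For $n>T_0$, we thus have

$$P_n\ge\Big(1-\frac1{y_{T_0}}\Big)\sum_{T_0<t\le n}\frac1t-O(1)\ge\ln\frac n{T_0}-O(1).$$

It follows that $V_n-P_n\le\ln T_0+O(1)$ for every $n\le T$. ∎

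## D Appendix: Proof of Theorem 3

Let $b=1/\beta\ge2$. Rebates above $b$ have nonpositive payoff, so we restrict attention to $r=b-m$ with $m\in[0,b]$. Put $\sigma_n(m)=S_n(b-m)$. Up to the factor $\beta$, the policymaker's payoff is $m\sigma_n(m)$. With $\tau=n\lambda e^b$, the firm faces the problem of Section 2 with $n\lambda$ replaced by $\tau e^{-m}$. A best response exists by Proposition 1 of Wang and Bose (2025), which confines optimal prices to compact intervals.

**• Proving that the constraint $\pi_t\ge0$ is slack when $r\ge1$.**

Drop the constraint. The profit (3) is upper semicontinuous on the closed simplex of sales vectors, where it equals $-\infty$ if $S=1$. So a maximizer exists and has $S<1$. It has all $s_t>0$, because $-s\ln s$ has infinite slope at zero. The first-order conditions are

$$\ln B_t=a+r-1+q(S-s_t)-\sum_{j=t}^nB_j.\tag{15}$$

Equivalently, $\pi_t=C+1+\sum_{j\ge t}B_j-q(S-F_t)$.

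Suppose $\pi_t\le0$. Then $t<n$ and $B_{t+1}<qx_t$. Also $B_t\ge e^{p+r}>2$, so $s_t-s_{t+1}>x_t$. Subtracting consecutive instances of (15) gives

$$\ln B_{t+1}=\ln B_t+B_t+q(s_t-s_{t+1})>qx_t>B_{t+1},$$

which is impossible. Hence, for $r\ge1$, the best responses are exactly the unconstrained maximizers.

**• Proving that adoption is nearly monotone in the rebate.**

We claim that, for $r<r'$,

$$S_n(r')\ge S_n(r)/2,\qquad\text{and}\qquad S_n(r')\ge S_n(r)\ \text{ if }r\ge1.\tag{16}$$

The rebate adds $rS$ to the profit of a path, and a path admissible at $r$ is admissible at $r'$. Suppose that $r\ge1$, or that the response to $r'$ is admissible at $r$. Adding the two optimality inequalities then gives $(r'-r)(S_n(r')-S_n(r))\ge0$. In the remaining case, the response to $r'$ has $s_t>x_t$ for some $t$, so $S_n(r')>1/2$.

**• Bounding the adoption level.**

Let $S=\sigma_n(m)$. The firm's profit is nonnegative, and $h(S)\le S\ln(e/S)$. So (4) gives

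$$\sigma_n(m)\le e^{q/2+1}\tau e^{-m}.\tag{17}$$

If $S<1/2$, then all nearby paths are admissible, and (15) holds. Thus $Z=\sum B_t$ satisfies $Z\ge\tau e^{-m}e^{-Z}$. Since $Z\le S/(1-S)$,

$$\tau e^{-m}\le\frac S{1-S}\,e^{S/(1-S)}\qquad\text{whenever }S<1/2.\tag{18}$$

In particular, $\sigma_n(1)\ge\min\{1/2,\ \tau/(2e^2)\}$.

**• Proving the upper bound in (a).**

Choose $m=1$. If $\sigma_n(1)\ge1/q$, the ratio at horizon $n$ is at most $bq=o(e^{q/2})$. Otherwise, (18) gives $\tau\le(1+o(1))\,e\,\sigma_n(1)$.

For any $m'$, the response to the rebate $b-m'$ has nonnegative profit. The same path would therefore earn at least $m'\sigma_n(m')$ at the rebate $b$. Letting $T\to\infty$ in Proposition 2(a) shows that $J_n\le q/2-1+o(1)$, uniformly in $n$. By (8),

$$m'\sigma_n(m')\le(1+o(1))e^{q/2-1}\tau\le(1+o(1))e^{q/2}\sigma_n(1).$$

**• Proving the upper bound in (b).**

Let $m_0=e^{-q/2}$. Let $\nu$ be the measure with density $1/m$ on $[m_0,b/2]$ and atoms of masses $1$, $4$, and $2e^3$ at $m_0$, $b/2$, and $1$, respectively. Its total mass is $\Delta+5+2e^3-\ln2<\Delta+45$. Draw $m$ from the normalization of $\nu$. It suffices to show that

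$$\int m\sigma_n(m)\,d\nu\ge m'\sigma_n(m')\qquad\text{for all }m'\in[0,b].$$

There are three cases.

1. If $m_0\le m'\le b/2$, then $b-m'\ge1$. By (16), $\sigma_n(m)\ge\sigma_n(m')$ for $m\le m'$. The atom at $m_0$ and the density on $[m_0,m']$ together contribute at least $m'\sigma_n(m')$.
2. If $m'>b/2$, the atom at $b/2$ contributes $2b\sigma_n(b/2)\ge b\sigma_n(m')$, by (16).
3. If $m'<m_0$, then $m'\sigma_n(m')\le\min\{1,e\tau\}\le2e^3\sigma_n(1)$, by (17) and (18).

**• Passing to long horizons.**

Fix $p$, $q$, and $\beta$, and let $C\to\infty$. For $u\in(0,b]$, put $n(u)=\lceil e^{u-q/2-b}/\lambda\rceil$. Then $n(u)\to\infty$ and $\tau\to e^{u-q/2}$.

Suppose $m_C\to m$ along a sequence of costs, and put $v=u-m$. We claim that every limit point of $\sigma_{n(u)}(m_C)$ maximizes

$$\Phi_v(S)=vS-\tfrac q2S(1-S)+h(S)$$

over $[0,1]$. Indeed, by (4), a path with final adoption $S$ earns at most $\Phi_v(S)+o(1)$. For each fixed $S<1$, the path with equal sales $S/n$ is eventually admissible and earns $\Phi_v(S)+o(1)$, by (3). The claim follows.

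Define

$$\theta=\exp\big(-q/2+qe^{1-q/4}\big).$$

Then $\theta\le e^{4-q/2}$ for all $q$, and $\theta=(1+o(1))e^{-q/2}$ as $q\to\infty$.

Let $v<0$, and let $S$ maximize $\Phi_v$. It is interior. Since $\Phi_v(S)-\Phi_v(1-S)=v(2S-1)$, we have $S\le1/2$. Then $\Phi_v(S)\ge0$ gives $q/4\le\ln(e/S)$, that is, $S\le e^{1-q/4}$. The first-order condition gives $S\le S/(1-S)=e^{v-q/2+qS}\le\theta e^v$. By the symmetry $\Phi_v(1-S)=v+\Phi_{-v}(S)$, every maximizer for $v>0$ is at least $1-\theta e^{-v}$. Consequently,

$$\limsup_C\sigma_{n(u)}(m_C)\le\theta e^{u-m}\qquad(u<m),\tag{19}$$

$$\liminf_C\ \sup_{m'}m'\sigma_{n(u)}(m')\ge(u-v)(1-\theta e^{-v})\qquad(0<v<u).\tag{20}$$

**• Proving the lower bound in (a).**

Take $q$ large enough that $\theta<1$, and let $g>\Gamma$. For each $C$, some choice $m_C$ achieves the ratio $g$. Pass to a subsequence along which $m_C\to m$. Letting $v\downarrow0$ in (20) bounds its left side below by $(1-\theta)u$. This rules out $m=0$. For $0<u<m$, (19) then yields

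$$g\,m\,\theta e^{u-m}\ge(1-\theta)u.$$

Letting $u\uparrow m$ gives $g\ge(1-\theta)/\theta=(1-o(1))e^{q/2}$.

**• Proving the lower bound in (b).**

The bound is trivial for $\Delta\le12$, so assume $\Delta>12$. Put $c=\theta\Delta$. Then $\theta<c$ and $c/b\le\Delta e^{4-\Delta}<1$. Weight the horizons $n(u)$ by $du/u^2$ on $[c,b]$.

With $v=\sqrt{\theta u}$ and $e^{-v}\le1/v$, the right side of (20) is at least $u-2\sqrt{\theta u}$. By Fatou's lemma, the weighted optimal payoff has limit inferior at least

$$\int_c^b\frac{u-2\sqrt{\theta u}}{u^2}\,du\ge\ln\frac bc-4\ge\Delta-\ln\Delta-8.$$

For each $C$, choose $m_C$ to come within $o(1)$ of the best weighted payoff of a single rebate. No lottery has a larger weighted payoff than this best value. Pass to a subsequence with $m_C\to m$. If $m=0$, the weighted payoff tends to zero. Otherwise, by (19) and the reverse Fatou lemma, its limit superior is at most

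$$m\int_m^\infty\frac{du}{u^2}+\theta\int_c^{\max\{c,m\}}\frac{me^{u-m}}{u^2}\,du.$$

The first term equals $1$. For $u\le m$, we have $me^{(u-m)/2}\le2+u$. The second term is therefore at most

$$\theta\int_c^{\max\{c,m\}}e^{(u-m)/2}\Big(\frac2{u^2}+\frac1u\Big)du\le\frac{4\theta}c=\frac4\Delta.$$

Averaging the definition of $\tilde\gamma$ over these horizons, we conclude that

$$\tilde\Gamma\ge\frac{\Delta-\ln\Delta-8}{1+4/\Delta}\ge\Delta-\ln\Delta-12.\qquad∎$$
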